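\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\bw}{\mathcal{B}}
\newcommand{\pw}{\mathcal{P}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\Cnc}{C_{\mathrm{nc}}}

\begin{document}

\title{The Periodic Focusing Nonlinear Schr\"odinger Channel with a Wideband
Receiver Loses at Most One Degree of Freedom at High Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
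The focusing stochastic nonlinear Schr\"odinger (NLS) equation is studied
with periodic boundary conditions and without discretization in time or
distance. The input has a fixed number $n\geq2$ of adjacent Fourier modes,
and the receiver observes the broadened waveform. It is proved that the
capacity per input mode is at least $(1-1/n)\log\snr-O(\log\log\snr)$ as the
power tends to infinity. This holds for every fixed period, fiber length and
noise density, uniformly in the noise bandwidth. If some noise is also added
at the launch point, the pre-log is at most one, and it is exactly $1-1/n$
when the carrier phase and the delay are unknown. The proof is
non-perturbative. It shows that suitable averages of the Floquet discriminant
evolve almost deterministically in the noisy fiber.
\end{abstract}

\section{Introduction}

A basic question about optical fiber is how many signal degrees of freedom
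survive the interaction of noise with the Kerr nonlinearity at high power.
The rates of conventional transmission schemes reach a peak and then decline
\cite{mitra2001,essiambre2010}, but this need not be true of the capacity
\cite{secondini2017}. Yousefi, Kramer and Kschischang
\cite{yousefi2015,kramer2015} proved the upper bound $\log(1+\snr)$ for
discretizations of the stochastic nonlinear Schr\"odinger (NLS) equation. In
\cite{yousefi2015} they noted that high-power lower bounds were missing, and
expressed the expectation that a design adapted to the nonlinearity would
avoid a high-power penalty.

Later results point to a large penalty. The per-sample channel without
dispersion has pre-log $1/2$ \cite{turitsyn2003,yousefi2011}; see
\cite{kramer2018} for the effect of a receiver filter. The split-step Fourier
model with $n$ samples and a fixed step has pre-log $1/(2n)$
\cite{yousefi2016}. Finer steps give higher rates \cite{keykhosravi2015}, and
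pre-log $1/2$ is achievable if the number of steps grows fast enough with the
power \cite{sefidgaran2022}. This is the largest pre-log that we know of for
a model with both dispersion and distributed noise. The split-step results
keep the time grid fixed as the power grows, so they do not describe the
spectral broadening in the differential equation.

In this paper we treat the differential equation itself. We take the focusing
equation of \cite{yousefi2015} with a fixed period, an input with $n\geq2$
adjacent Fourier modes, and an unfiltered receiver. We show that the capacity
per input mode satisfies
\begin{equation}
C\geq\Bigl(1-\frac1n\Bigr)\log\snr-O(\log\log\snr)
\label{eq:main}
\end{equation}
as the power tends to infinity with the fiber and the noise density fixed.
Thus at most one of the $n$ complex degrees of freedom is lost. When there is
also noise at the launch point and the phase and delay are unknown, the
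pre-log in \eqref{eq:main} is exact, and a linear fiber would do no better.
The rate is normalized by the input dimension, and $n$ is fixed before the
power grows. Remark~\ref{rem:scope} discusses these restrictions.

The idea of sending information in conserved quantities is due to Hasegawa
and Nyu \cite{hasegawa1993}. It underlies transmission with the nonlinear
Fourier transform \cite{yousefi2014nft} and its periodic version
\cite{kamalian2016}. Noise in that domain is usually analyzed by perturbation
theory \cite{derevyanko2016,zhang2017}, which does not reach the limit
considered here. Our contribution is a pair of estimates,
Lemmas~\ref{lem:drift} and~\ref{lem:cone}, that hold for every waveform. They
make it unnecessary to know what the solution looks like inside the fiber.

Several ingredients have precedents. The damping factor that follows from
Lemma~\ref{lem:drift} is an analogue of the area law for Wilson loops in
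two-dimensional gauge theory \cite{gross1989}. Lemma~\ref{lem:cone} is a flux
estimate in the spirit of local smoothing \cite{kato1983}. We encode in the
intensity and obtain the field by spectral factorization, as in minimum-phase
signaling \cite{mecozzi2016}. The discriminant on the real axis has also been
used recently for the unforced equation with white-noise initial data
\cite{whitenoise2026}.

We write $j=\sqrt{-1}$, and logarithms are natural. The symbols $^*$ and
$^\dagger$ denote the conjugate and the conjugate transpose. Functions of
time $t$ have period $T$, and for them $\norm{\cdot}_p$ is the norm of
$L^p(0,T)$.

\section{Channel Model and Main Results}

Let $\omega_0\eqdef2\pi/T$ and $e_k(t)\eqdef T^{-1/2}e^{jk\omega_0t}$. The
field $Q(t,z)$ in a fiber of length $\ell$ obeys
\begin{equation}
j\partial_zQ=\partial_{tt}Q+2|Q|^2Q+W(t,z),\quad 0\leq z\leq\ell.
\label{eq:nls}
\end{equation}
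The noise $W$ is circularly symmetric Gaussian, with spectral density
$\sigma_0^2>0$ on the modes $|k|\leq m$:
\begin{align*}
\E\,W(t,z)W^*(t',z')&=\sigma_0^2\,\delta_m(t-t')\,\delta(z-z'),\\
\delta_m(t)&\eqdef\frac1T\sum_{|k|\leq m}e^{jk\omega_0t}.
\end{align*}
The transmitted signal has bandwidth $\bw\eqdef n/T$ and is given by
\begin{equation}
q(t)=\!\!\sum_{-n/2<k\leq n/2}\!\!X_ke^{jk\omega_0t},\qquad
\sum_k\E|X_k|^2\leq\pw.
\label{eq:input}
\end{equation}
The integer $m\geq\lfloor n/2\rfloor$ is arbitrary and may depend on $\pw$.
The noise may therefore be confined to the input band, or it may cover all of
the broadened spectrum. No modes of $Q$ are discarded.

We allow for a noisy amplifier at the launch point by setting
\[
Q(t,0)=q(t)+\sum_{|k|\leq m}N_ke_k(t).
\]
Here the $N_k$ are independent circularly symmetric Gaussian variables with
variance $\nu_0\geq0$. The choice $\nu_0=0$ corresponds to
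\cite{yousefi2015}. The accumulated noise density and the signal-to-noise
ratio are
\[
\nu\eqdef\nu_0+\sigma_0^2\ell,\qquad \snr\eqdef\frac{\pw}{\bw\nu}.
\]

One channel use maps $\underline X=(X_k)$ to $Q(\cdot,\ell)$. The capacity
per input mode is
\[
C\eqdef\frac1n\sup I\bigl(\underline X;Q(\cdot,\ell)\bigr),
\]
where the supremum is over inputs that satisfy \eqref{eq:input}. The
noncoherent capacity $\Cnc\leq C$ is defined in the same way with the output
$e^{j\vartheta}Q(\cdot-t_0,\ell)$. The phase $\vartheta$ and the delay $t_0$
are uniform on $[0,2\pi)$ and $[0,T)$, independent of each other and of all
other variables, and not observed.

From now on, $c$ denotes a finite positive constant that depends only on
$n$, $T$ and $\nu$. Its value may change from line to line.

\begin{theorem}[Lower Bound]
\label{thm:lower}
Let $n\geq2$. For all $\pw$ above a threshold that depends only on $n$, $T$
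and $\nu$, and for all $m\geq\lfloor n/2\rfloor$, there is a constellation of
at least $\pw^{n-1}/(\log\pw)^c$ signals \eqref{eq:input} with the following
properties. Each signal has peak power at most $\pw$. Each can be identified
from one use of the noncoherent channel with error probability at most
$c/\log\pw$. Consequently,
\[
C\geq\Cnc\geq\Bigl(1-\frac1n\Bigr)\log\snr-c\log\log\snr.
\]
\end{theorem}

\begin{theorem}[Pre-log with Launch Noise]
\label{thm:upper}
Let $n\geq2$ and $\nu_0>0$. Then
\begin{align*}
C&\leq\log\Bigl(1+\frac{\pw}{\bw\nu_0}\Bigr),\\
\Cnc&\leq\Bigl(1-\frac1n\Bigr)\log\Bigl(1+\frac{T\pw}{(n-1)\nu_0}\Bigr).
\end{align*}
In particular, $\Cnc/\log\snr\to1-1/n$ as $\pw\to\infty$.
\end{theorem}

The scheme behind Theorem~\ref{thm:lower} works as follows. The noiseless
equation conserves a function $\Delta(\lambda;q)$, the Floquet discriminant,
which is bounded for real $\lambda$. For a strong bandlimited input, $\Delta$
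is a chirp in $\lambda$ whose phase records the moments of $|q|^2$. These
moments have $2n-2$ independent real parameters. The receiver computes the
discriminant of the output and correlates it with the chirp of each signal.
We show that the noise multiplies the mean of such a correlation by a known
factor, up to a small error, and that the fluctuations vanish as the power
grows.

\section{Lower Bound}

It is convenient to measure the position in the link by the accumulated noise
density $\zeta\in[0,\nu]$. The channel is then the It\^o equation
\begin{equation}
\der Q_\zeta=\kappa(\zeta)F(Q_\zeta)\,\der\zeta
+\sum_{|k|\leq m}e_k\,\der B_k(\zeta),\quad Q_0=q,
\label{eq:ito}
\end{equation}
with output $Q_\nu$. Here $F(q)\eqdef-j(q_{tt}+2|q|^2q)$, and
$\kappa(\zeta)$ equals $0$ for $\zeta<\nu_0$ and $\sigma_0^{-2}$ otherwise.
The $B_k$ are independent complex Brownian motions with
$\E|B_k(\zeta)|^2=\zeta$.

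We use the standard fact that the one-dimensional periodic cubic equation,
with smooth data and spatially smooth additive noise, has a unique global
solution whose paths are continuous in every Sobolev space. See
\cite{cheung2019} for global solutions in $H^1$; higher regularity persists
because $H^1\subset L^\infty$. It\^o's formula gives the power balance
$\E\norm{Q_\zeta}_2^2=\norm q_2^2+(2m+1)\zeta$, as in
\cite[Lemma~1]{yousefi2015}. For an input with $|q|^2\leq\pw$ it follows that
\begin{equation}
\E\norm{Q_\zeta}_1\leq c\,(\sqrt{\pw}+\sqrt m),\quad 0\leq\zeta\leq\nu.
\label{eq:power}
\end{equation}
This is the only bound on the solution that we need.

\subsection{The Floquet Discriminant}

Let $\sigma_3\eqdef\mathrm{diag}(1,-1)$, and for $\lambda\in\Reals$ define
\[
V(q)\eqdef\begin{pmatrix}0&q\\-q^*&0\end{pmatrix},\qquad
P(t)\eqdef-j\lambda\sigma_3+V(q(t)).
\]
The transfer matrix $U(t,s)$ of the Zakharov--Shabat system
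\cite{zakharov1972} solves $\partial_tU=P(t)U$ with $U(s,s)=I$. It also
satisfies $\partial_sU=-UP(s)$ and $U(t+T,s+T)=U(t,s)$. The discriminant is
\[
\Delta(\lambda;q)\eqdef\tr U(T,0)=\tr U(s+T,s).
\]
It is unchanged by a delay of $q$. It is also unchanged by a phase rotation
of $q$, which conjugates $P$ by a constant matrix.

Since $P$ is skew-Hermitian, $U$ is unitary and $|\Delta|\leq2$, however
large $q$ is. This is where the focusing sign is used. By Duhamel's formula,
the first two derivatives of $\Delta$ with respect to $q$, in the direction
$h$, are
\begin{align}
\D\Delta[h]&=\int_0^T\tr\bigl(U(T,t)V(h(t))U(t,0)\bigr)\der t,
\label{eq:D1}\\
\D^2\Delta[h,h]&=2\iint_{0<s<t<T}\tr\bigl(U(T,t)V(h(t))\nonumber\\
&\qquad\times U(t,s)V(h(s))U(s,0)\bigr)\der s\,\der t.
\label{eq:D2}
\end{align}
Higher derivatives have the same form. Each derivative is therefore bounded
on $L^2(0,T)$, uniformly in $q$ and $\lambda$. In particular,
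\begin{equation}
|\D\Delta[h]|\leq2\sqrt T\,\norm h_2.
\label{eq:crude}
\end{equation}

\begin{lemma}[Conservation of the Discriminant]
\label{lem:cons}
For smooth periodic $q$, we have $\D\Delta[F(q)]=0$.
\end{lemma}

\begin{proof}
This is classical. With
\[
M\eqdef\begin{pmatrix}
2j\lambda^2-j|q|^2&-2\lambda q-jq_t\\
2\lambda q^*-jq_t^*&-2j\lambda^2+j|q|^2
\end{pmatrix},
\]
direct multiplication gives $V(F(q))=\partial_tM-PM+MP$. The integrand in
\eqref{eq:D1} is thus $\partial_t\tr(U(T,t)M(t)U(t,0))$. Its integral
vanishes because $M(T)=M(0)$.
\end{proof}

\subsection{Drift of the Discriminant}

By Lemma~\ref{lem:cons}, the drift of $\Delta(\lambda;Q_\zeta)$ consists only
of the It\^o correction
\[
\gen\Delta\eqdef\frac14\sum_{|k|\leq m}
\bigl(\D^2\Delta[e_k,e_k]+\D^2\Delta[je_k,je_k]\bigr).
\]
The next lemma says that this correction is close to a multiple of $\Delta$
when $\lambda$ is either well inside or well outside the noise band.

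\begin{lemma}[Drift]
\label{lem:drift}
For every smooth periodic $q$, every $\lambda>0$ and every $m\geq1$,
\begin{align}
\Bigl|\gen\Delta+\frac T2\Delta\Bigr|
&\leq c\,\frac{\log(2m)}{m}\bigl(\lambda+\norm q_1\bigr),
\label{eq:wide}\\
|\gen\Delta|&\leq c\,\frac{\log(2m)}{\lambda}\bigl(m+\norm q_1\bigr).
\label{eq:narrow}
\end{align}
\end{lemma}

\begin{proof}
Add \eqref{eq:D2} for $h=e_k$ and $h=je_k$. The terms containing
$e_k(t)e_k(s)$ or its conjugate cancel. The sum of $e_k(t)e_k^*(s)$ over $k$
is $\delta_m(t-s)$, which is real and even. Since $U(s,0)U(T,t)=U(s+T,t)$, we
obtain
\begin{align*}
\gen\Delta=-\iint_{0<s<t<T}&\delta_m(t-s)
\bigl(U_{11}(s+T,t)U_{22}(t,s)\\
&+U_{22}(s+T,t)U_{11}(t,s)\bigr)\der s\,\der t.
\end{align*}
In the first term use the variables $(s,\tau)$ with $\tau=t-s$. In the second
use $(s',\tau)=(t,s+T-t)$ and periodicity. The two integrands become the
same, and the two domains fit together into $(0,T)^2$. Hence
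\begin{equation}
\gen\Delta=-\int_0^T\delta_m(\tau)f(\tau)\,\der\tau,
\label{eq:Lf}
\end{equation}
where
\[
f(\tau)\eqdef\int_0^TU_{11}(s+T,s+\tau)\,U_{22}(s+\tau,s)\,\der s.
\]
The entries of $U$ have modulus at most one, so $|f|\leq T$. Moreover
$f(0)+f(T)=T\Delta$. The $\tau$-derivatives of the two factors in the
integrand are $j\lambda U_{11}+q^*U_{12}$ and $j\lambda U_{22}-q^*U_{12}$,
with $q$ evaluated at $s+\tau$. Therefore
\begin{equation}
f'=2j\lambda f+g,\qquad|g(\tau)|\leq2\norm q_1.
\label{eq:fprime}
\end{equation}

To prove \eqref{eq:wide}, let
$S_m(\tau)\eqdef\int_0^\tau\delta_m-\frac12$, so that $S_m(0)=-\frac12$ and
$S_m(T)=\frac12$. For $0<\tau<T$,
\[
S_m(\tau)=-\sum_{k>m}\frac{\sin k\omega_0\tau}{\pi k}.
\]
This is bounded uniformly in $m$. Summation by parts also bounds it by
$c/(m\sin(\pi\tau/T))$. Thus $\norm{S_m}_1\leq c\log(2m)/m$. Integrating
\eqref{eq:Lf} by parts gives
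\[
\gen\Delta+\frac T2\Delta=\int_0^TS_mf'\,\der\tau,
\]
and \eqref{eq:wide} follows from \eqref{eq:fprime}.

To prove \eqref{eq:narrow}, substitute $f=(f'-g)/(2j\lambda)$ in
\eqref{eq:Lf} and integrate the term with $f'$ by parts. This yields
\[
2\lambda|\gen\Delta|\leq2T\delta_m(0)+T\norm{\delta_m'}_1
+2\norm q_1\norm{\delta_m}_1.
\]
Here $\delta_m(0)=(2m+1)/T$ and $\norm{\delta_m}_1\leq c\log(2m)$. Finally,
$\norm{\delta_m'}_1\leq m\omega_0\norm{\delta_m}_1$ by Bernstein's
inequality.
\end{proof}

For a fixed input and fixed $\lambda>0$, \eqref{eq:wide} and
\eqref{eq:power} imply
\[
\lim_{m\to\infty}\E\,\Delta(\lambda;Q_\nu)=e^{-\nu T/2}\Delta(\lambda;q).
\]
In the mean, white noise therefore only attenuates the discriminant, by a
factor that does not depend on the signal.

\subsection{Fluctuations of the Correlations}

At a single $\lambda$, \eqref{eq:crude} permits fluctuations of order one.
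The next lemma shows that they are suppressed by correlating with a slowly
modulated multiple of $e^{j\lambda T}$. Norms of functions of $\lambda$ are
taken in $L^2(\Reals)$.

\begin{lemma}[Sensitivity]
\label{lem:cone}
Let $\phi,\chi\in H^1(\Reals)$ satisfy $\norm\phi,\norm\chi\leq1$ and
$\norm{\phi'},\norm{\chi'}\leq\epsilon$. Define
\[
Z(q)\eqdef\int_\Reals\phi(\lambda)\chi^*(\lambda)e^{j\lambda T}
\Delta(\lambda;q)\,\der\lambda.
\]
Then, for every smooth periodic $q$ and every $h\in L^2(0,T)$,
\[
|\D Z[h]|\leq4(1+\sqrt T)\,\epsilon^{1/3}\norm h_2.
\]
\end{lemma}

\begin{proof}
Write
$\phi(\lambda)=(2\pi)^{-1/2}\int\hat\phi(x)e^{j\lambda x}\der x$, and
likewise for other functions of $\lambda$. We first show that
\begin{equation}
|\D Z[h]|\leq4\sqrt\eta\,\norm h_2
\label{eq:cone}
\end{equation}
whenever $\norm\phi,\norm\chi\leq1$ and $\hat\phi,\hat\chi$ vanish outside
$J\eqdef[-\eta,\eta]$. By \eqref{eq:crude} and density, we may take
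$\hat\phi$ and $\hat\chi$ to be smooth.

For each of the two standard basis vectors $v$ of $\Complex^2$, set
\begin{align*}
\Phi(t,\lambda)&\eqdef e^{j\lambda t}\phi(\lambda)U(t,0)v,\\
\Psi(t,\lambda)&\eqdef e^{j\lambda(t-T)}\chi(\lambda)U(t,T)v.
\end{align*}
Since $U(t,T)^\dagger=U(T,t)$, \eqref{eq:D1} and Parseval's identity give
\begin{equation}
\D Z[h]=\sum_v\int_0^T\!\!\int_\Reals
\hat\Psi^\dagger\,V(h(t))\,\hat\Phi\;\der x\,\der t.
\label{eq:DZ}
\end{equation}
By unitarity, $|\Phi|=|\phi|$ and $|\Psi|=|\chi|$. Thus $\hat\Phi$ and
$\hat\Psi$ lie in every Sobolev space in $x$, and their $L^2$ norms are
constant in $t$ and at most one. Both solve
\[
\partial_tu_1=q\,u_2,\qquad(\partial_t+2\partial_x)u_2=-q^*u_1.
\]
The first component is at rest, and the second moves to the right. For
$u=\hat\Phi$ or $u=\hat\Psi$, the energy to the left of $x$ satisfies
\begin{equation}
\partial_t\int_{-\infty}^x|u(t,x')|^2\der x'=-2|u_2(t,x)|^2.
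\label{eq:flux}
\end{equation}

We draw two conclusions from \eqref{eq:flux}. First, energy crosses a point
only from left to right. As $\hat\Phi$ is supported in $J$ at $t=0$, it
vanishes for $x<-\eta$ at all later times. As $\hat\Psi$ is supported in $J$
at $t=T$, it vanishes for $x>\eta$ at all earlier times. Hence only $x\in J$
contributes to \eqref{eq:DZ}. Second,
$\int_0^T|u_2(t,x)|^2\der t\leq1/2$ for every $x$, so that
\[
\int_0^T\norm{u_2(t,\cdot)}_{L^2(J)}^2\der t\leq\eta.
\]
The matrix $V(h)$ is off-diagonal, so the inner integral in \eqref{eq:DZ} has
modulus at most
\[
|h(t)|\bigl(\norm{\hat\Phi_2(t,\cdot)}_{L^2(J)}
+\norm{\hat\Psi_2(t,\cdot)}_{L^2(J)}\bigr).
\]
The Cauchy--Schwarz inequality in $t$ and the sum over $v$ give
\eqref{eq:cone}.

In the general case, restrict $\hat\phi$ and $\hat\chi$ to $J$. This changes
each of $\phi$ and $\chi$ by at most $\epsilon/\eta$ in $L^2$, and so it
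changes $\phi\chi^*$ by at most $2\epsilon/\eta$ in $L^1$. By
\eqref{eq:crude} and \eqref{eq:cone},
\[
|\D Z[h]|\leq\bigl(4\sqrt\eta+4\sqrt T\epsilon/\eta\bigr)\norm h_2.
\]
Take $\eta=\epsilon^{2/3}$.
\end{proof}

\subsection{Constellation and Detector}

Let $\mathcal T$ be the space of real trigonometric polynomials of period $T$
and degree at most $n-1$. Its dimension is $2n-1$. For $\rho\in\mathcal T$,
define the moments $\mu_r(\rho)\eqdef\int_0^T\rho(t)^r\der t$. The following
lemma is proved in Appendix~\ref{app:moments}.

\begin{lemma}[Moments of the Intensity]
\label{lem:moments}
There is a ball $\mathcal D$ of positive radius in a $(2n-2)$-dimensional
affine subspace of $\mathcal T$, and there is an integer $R$, both depending
only on $n$ and $T$, such that for all $\rho,\rho'\in\mathcal D$ we have
$0\leq\rho\leq1$ and
\[
\norm{\rho-\rho'}_\infty\leq c\max_{1\leq r\leq R}|\mu_r(\rho)-\mu_r(\rho')|.
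\]
\end{lemma}

Put $A\eqdef\sqrt\pw$. The receiver uses the window
$\Lambda\leq\lambda\leq2\Lambda$ with $\Lambda\eqdef KA$. We choose $K$ so
that this window is far from the edge of the noise band, and we let $\gamma$
be the corresponding damping rate:
\begin{equation}
(K,\gamma)\eqdef
\begin{cases}
(\log^2A,\;T/2),&m>A\log^4A,\\
(\log^6A,\;0),&m\leq A\log^4A.
\end{cases}
\label{eq:K}
\end{equation}
We assume that $A$ is large enough that $2\leq K\leq A$.

Let $\mathcal C$ be a maximal subset of $\mathcal D$ whose points are at
least $K^{2R}/A$ apart in the norm $\norm\cdot_\infty$. Comparing volumes
gives, for large $A$,
\begin{equation}
c^{-1}\bigl(A/K^{2R}\bigr)^{2n-2}\leq|\mathcal C|\leq cA^{2n-2}.
\label{eq:size}
\end{equation}
By the Fej\'er--Riesz theorem, a nonnegative trigonometric polynomial of
degree at most $n-1$ is the squared modulus of a sum of $n$ adjacent Fourier
modes. For each $\rho\in\mathcal C$ we can thus choose a signal $q_\rho$ of
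the form \eqref{eq:input} with
\[
|q_\rho(t)|^2=A^2\rho(t)\leq\pw.
\]
Bernstein's inequality gives $|\partial_tq_\rho|\leq cA$.

Fix a real smooth function $w$ supported in $(1,2)$ with $\int w^2=1$. Define
\begin{align*}
\theta_\rho(\lambda)&\eqdef\int_0^T\sqrt{\lambda^2+A^2\rho(t)}\,\der t,\\
Z_\rho(q)&\eqdef\int_1^2w(y)^2e^{j\theta_\rho(\Lambda y)}
\Delta(\Lambda y;q)\,\der y.
\end{align*}
The detector outputs a $\rho\in\mathcal C$ that maximizes
$|Z_\rho(Q_\nu)|$. It sees the received waveform only through $\Delta$, so it
is not affected by an unknown phase or delay.

\begin{lemma}[Near-Orthogonality at the Input]
\label{lem:input}
As $A\to\infty$, uniformly in $m$,
\[
\max_{\rho,\rho'\in\mathcal C}
\bigl|Z_{\rho'}(q_\rho)-\mathbf 1\{\rho=\rho'\}\bigr|\to0.
\]
\end{lemma}

\begin{proof}
We first establish the adiabatic approximation
\begin{equation}
|\Delta(\lambda;q_\rho)-2\cos\theta_\rho(\lambda)|\leq c/K,
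\quad\lambda\geq\Lambda.
\label{eq:wkb}
\end{equation}
Let $u\eqdef q_\rho/\lambda$, so that $|u|\leq1$ and $|u_t|\leq c/K$. Set
\[
S\eqdef\frac{\sigma_3+jV(u)}{\sqrt{1+|u|^2}},\qquad
G\eqdef\frac{S+\sigma_3}{\sqrt{2+2(1+|u|^2)^{-1/2}}}.
\]
Both matrices are Hermitian, $S^2=G^2=I$, and $GSG=\sigma_3$. Furthermore
$P=-j(\lambda^2+|q_\rho|^2)^{1/2}S$. The unitary matrix
$\tilde U(t)\eqdef G(t)U(t,0)G(0)$ therefore solves
\[
\partial_t\tilde U=
\bigl(-j(\lambda^2+|q_\rho|^2)^{1/2}\sigma_3+G_tG\bigr)\tilde U,
\quad\tilde U(0)=I.
\]
Since $G$ is a smooth function of $u$, we have $\norm{G_t}\leq c/K$. By
Duhamel's formula, $\tilde U(T)$ is within $c/K$ of
$\exp(-j\theta_\rho\sigma_3)$. Its trace is $\Delta$ because $G(T)=G(0)$.
This proves \eqref{eq:wkb}.

It follows that $Z_{\rho'}(q_\rho)=I_++I_-+O(1/K)$, where
\[
I_\pm\eqdef\int_1^2w(y)^2
e^{j(\theta_{\rho'}(\Lambda y)\pm\theta_\rho(\Lambda y))}\der y.
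\]
If $\rho=\rho'$, then $I_-=1$. For the other integrals we use the following
fact. Suppose that real functions $\varphi_i$ converge to $\varphi$ in
$C^2[1,2]$, that $\varphi'$ has finitely many zeros, and that
$\beta_i\to\infty$. Then
\begin{equation}
\int_1^2w^2e^{j\beta_i\varphi_i}\der y\to0.
\label{eq:osc}
\end{equation}
To see this, remove arbitrarily short intervals around the zeros of
$\varphi'$ and integrate by parts on the rest.

The binomial series gives
\[
\frac{\theta_\rho(\Lambda y)}{\Lambda}
=Ty+\sum_{r\geq1}\binom{1/2}{r}K^{-2r}\mu_r(\rho)\,y^{1-2r}.
\]
The phase in $I_+$ is thus $\Lambda(2Ty+O(K^{-2}))$, with the error measured
in $C^2[1,2]$. By \eqref{eq:osc}, $I_+\to0$ uniformly.

Now let $\rho\neq\rho'$ and $d\eqdef\norm{\rho-\rho'}_\infty\geq K^{2R}/A$.
The phase in $I_-$ is $\Lambda\sum_ra_ry^{1-2r}$, where
\[
a_r\eqdef\binom{1/2}{r}K^{-2r}\bigl(\mu_r(\rho')-\mu_r(\rho)\bigr).
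\]
Put $b\eqdef\max_{r\leq R}|a_r|$. The binomial coefficients are nonzero, so
Lemma~\ref{lem:moments} gives $b\geq K^{-2R}d/c$. Hence
$\Lambda b\geq K/c\to\infty$. Since $|\mu_r(\rho')-\mu_r(\rho)|\leq rTd$, the
sum over $r>R$ has $C^2$ norm at most $cK^{-2R-2}d\leq cb/K^2$. The phase is
therefore
\[
\Lambda b\,\Bigl(\sum_{r=1}^R\frac{a_r}{b}\,y^{1-2r}+O(K^{-2})\Bigr).
\]
Every sequence of such pairs with $A\to\infty$ has a subsequence along which
$(a_r/b)_{r\leq R}$ converges to a nonzero vector $(\alpha_r)$. The limit
$\varphi(y)=\sum_r\alpha_ry^{1-2r}$ is a nonconstant rational function, so
\eqref{eq:osc} applies. Thus $I_-\to0$ uniformly over distinct pairs.
\end{proof}

\subsection{Error Probability}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $q_\rho$ is sent, and let $\rho'\in\mathcal C$. It\^o's formula
for \eqref{eq:ito} and Lemma~\ref{lem:cons} give
\begin{equation}
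e^{\gamma\nu}Z_{\rho'}(Q_\nu)
=Z_{\rho'}(q_\rho)+\mathcal R_{\rho'}+\mathcal M_{\rho'},
\label{eq:decomp}
\end{equation}
where
\begin{align*}
\mathcal R_{\rho'}&\eqdef\int_0^\nu e^{\gamma\zeta}
(\gen+\gamma)Z_{\rho'}(Q_\zeta)\,\der\zeta,\\
\mathcal M_{\rho'}&\eqdef\sum_{|k|\leq m}\int_0^\nu e^{\gamma\zeta}\,
\D Z_{\rho'}(Q_\zeta)[e_k\,\der B_k(\zeta)].
\end{align*}

\emph{The drift term.} Let $\mathcal E(q)$ be the supremum of
$|\gen\Delta+\gamma\Delta|$ over $\Lambda\leq\lambda\leq2\Lambda$. In the
first case of \eqref{eq:K}, \eqref{eq:wide} and \eqref{eq:power} give
\[
\E\,\mathcal E(Q_\zeta)\leq c\,\frac{\log(2m)}{m}
\bigl(A\log^2A+\sqrt m\bigr)\leq\frac c{\log A}.
\]
The last step holds because the middle expression decreases in $m$ for
$m>A\log^4A$. In the second case, \eqref{eq:narrow} and \eqref{eq:power} give
\[
\E\,\mathcal E(Q_\zeta)\leq c\,\frac{\log A}{A\log^6A}\,A\log^4A
=\frac c{\log A}.
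\]
Every $|\mathcal R_{\rho'}|$ is bounded by the same random variable
$e^{\gamma\nu}\int_0^\nu\mathcal E(Q_\zeta)\der\zeta$. By Markov's
inequality,
\begin{equation}
\Pr\Bigl(\max_{\rho'}|\mathcal R_{\rho'}|>\tfrac18\Bigr)\leq\frac c{\log A}.
\label{eq:R}
\end{equation}

\emph{The martingale term.} The functional $Z_{\rho'}$ has the form required
in Lemma~\ref{lem:cone}, with
\[
\chi(\lambda)=\Lambda^{-1/2}w(\lambda/\Lambda),\quad
\phi(\lambda)=\chi(\lambda)e^{j(\theta_{\rho'}(\lambda)-\lambda T)}.
\]
For $\lambda\geq\Lambda$ we have
\[
|\partial_\lambda\theta_{\rho'}-T|\leq\frac{TA^2}{2\lambda^2}
\leq\frac T{2K^2}.
\]
Also $\norm{\chi'}\leq c/\Lambda\leq c/K^2$. We can therefore take
$\epsilon=c/K^2$, and so $|\D Z_{\rho'}[h]|\leq cK^{-2/3}\norm h_2$ at every
state of the channel.

The functions $e_k$ and $je_k$ are orthonormal in $L^2(0,T)$, viewed as a
real Hilbert space. By Bessel's inequality, the real and imaginary parts of
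$\mathcal M_{\rho'}$ have quadratic variation at most $cK^{-4/3}$, for every
$m$. A continuous real martingale that starts at zero and has quadratic
variation at most $s$ exceeds $x$ in modulus with probability at most
$2e^{-x^2/(2s)}$. The union bound and \eqref{eq:size} now give
\begin{equation}
\Pr\Bigl(\max_{\rho'}|\mathcal M_{\rho'}|>\tfrac18\Bigr)
\leq cA^{2n-2}e^{-K^{4/3}/c}\leq\frac c{\log A},
\label{eq:M}
\end{equation}
where we used $K\geq\log^2A$.

\emph{Detection.} For large $A$, the maximum in Lemma~\ref{lem:input} is at
most $1/8$. Outside the events in \eqref{eq:R} and \eqref{eq:M},
\eqref{eq:decomp} gives
\begin{equation}
\bigl|e^{\gamma\nu}Z_{\rho'}(Q_\nu)-\mathbf 1\{\rho=\rho'\}\bigr|
\leq\tfrac38\quad\text{for all }\rho'\in\mathcal C.
\label{eq:margin}
\end{equation}
The detector then returns $\rho$. Its error probability is thus at most
$c/\log A$ for every transmitted signal.

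By \eqref{eq:K} and \eqref{eq:size}, the constellation has at least
$\pw^{n-1}/(\log\pw)^c$ points. For a uniform input, Fano's inequality gives
\begin{align*}
n\,\Cnc&\geq\Bigl(1-\frac c{\log A}\Bigr)\log|\mathcal C|-\log2\\
&\geq(n-1)\log\pw-c\log\log\pw.
\end{align*}
Since $\snr=\pw/(\bw\nu)$, the theorem follows.
\end{proof}

\section{Upper Bound with Launch Noise}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The output depends on the input only through the $n$ variables
$\sqrt TX_k+N_k$. The bound on $C$ follows from data processing and the
capacity of the Gaussian channel.

For the bound on $\Cnc$, apply to each input a phase rotation and a delay
that make two fixed adjacent coefficients real. Call the result
$\tilde{\underline X}$. Equation \eqref{eq:nls} and the laws of all noise
terms are invariant under these two operations. The uniform variables
$\vartheta$ and $t_0$ absorb them at the output. Hence the inputs
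$\underline X$ and $\tilde{\underline X}$ give the same conditional output
law, and the same mutual information.

The vector $\sqrt T\tilde{\underline X}$ lies in a fixed real subspace of
dimension $2n-2$ and has mean energy at most $T\pw$. The launch noise has
variance $\nu_0/2$ per real dimension. Data processing therefore gives
\[
n\,\Cnc\leq(n-1)\log\Bigl(1+\frac{T\pw}{(n-1)\nu_0}\Bigr).
\]
The limit of $\Cnc/\log\snr$ follows from this and
Theorem~\ref{thm:lower}.
\end{proof}

The same upper bounds hold if the fiber after the launch amplifier is linear,
or even linear and noiseless. In the noncoherent channel with launch noise,
the Kerr effect thus causes no loss of pre-log at all.

\begin{remark}[Receiver Bandwidth]
The detector does not rely on arbitrarily distant spectral tails. Let $\Pi$
retain the modes $|k|\leq m'$. The function $h=q-\Pi q$ has a periodic
primitive whose $L^2$ norm is at most $\norm q_2/(m'\omega_0)$. Integrating
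\eqref{eq:D1} by parts, at each point of the segment from $\Pi q$ to $q$,
gives
\[
|\Delta(\lambda;q)-\Delta(\lambda;\Pi q)|
\leq c\,(\lambda+\norm q_2)\norm q_2/m'.
\]
For $q=Q_\nu$, $\lambda=2\Lambda$ and $m'\geq(\pw+m)\log^7\pw$, the right
side has mean at most $c/\log\pw$. By Markov's inequality and the margin in
\eqref{eq:margin}, Theorem~\ref{thm:lower} remains true with this filter at
the receiver.
\end{remark}

\begin{remark}[Scope]
\label{rem:scope}
Fix $\bw$ and put $T=n/\bw$. If $n$ grows slowly enough with $\pw$, then
Theorem~\ref{thm:lower} gives $C\geq(1-o(1))\log\snr$. The constants
deteriorate with $n$ and $T$, however, and we prove nothing about the limit
$T\to\infty$ at fixed power.

Our rates are not spectral efficiencies in the sense of
\cite[Remark~1]{yousefi2015}, where one divides by the largest bandwidth
along the fiber. The cost of a cyclic prefix is not counted either. The proof
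uses integrability, so it does not apply to the truncation of \eqref{eq:nls}
to $n$ modes or to split-step models. It uses the unitarity of $U$, so it
does not cover the defocusing equation. Finally, we give no upper bound for
$\nu_0=0$.
\end{remark}

\section{Conclusion}

For the periodic focusing NLS channel with a fixed number $n$ of input modes
and a wideband receiver, at least $n-1$ complex degrees of freedom remain
usable as the power tends to infinity. This holds at any noise density and
for any noise bandwidth, and it is achieved by correlation detection on the
Floquet discriminant. With launch noise and without a phase or timing
reference, $n-1$ is the exact number.

\appendices
\section{Moments of a Trigonometric Polynomial}
\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $N\eqdef n-1\geq1$. A nonzero element of $\mathcal T$ has at most $2N$
zeros in a period, and the values of an element of $\mathcal T$ can be
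prescribed at any $2N+1$ points.

Choose $h_0\in\mathcal T$ with distinct values at the $2N$ critical points
$s_i$ of $\cos N\omega_0t$. For a small $\alpha>0$, set
\[
\rho_0\eqdef\tfrac12+\tfrac14\cos N\omega_0t+\alpha h_0.
\]
Then $0<\rho_0<1$, and $\rho_0$ has exactly $2N$ critical points $t_i$, all
nondegenerate. Its critical values are
$\frac12\pm\frac14+\alpha h_0(s_i)+O(\alpha^2)$, so they are distinct.

Suppose that $h\in\mathcal T$ satisfies
\begin{equation}
\int_0^T\rho_0^{\,r-1}h\,\der t=0\quad\text{for all }r\geq1.
\label{eq:kernel}
\end{equation}
The image of the signed measure $h\,\der t$ under $\rho_0$ has compact
support and vanishing moments. By the Weierstrass theorem it is zero. Hence
$h$ integrates to zero over each of the sets
\[
\{t:|\rho_0(t)-\rho_0(t_i)|<\eta\},\quad\eta>0.
\]
As $\eta\to0$, such a set contains an interval around $t_i$ whose length is
asymptotic to a positive multiple of $\sqrt\eta$. The rest of the set has
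measure $O(\eta)$, because no other critical point has the value
$\rho_0(t_i)$. Dividing by $\sqrt\eta$ and passing to the limit gives
$h(t_i)=0$.

Thus $h$ vanishes at all $2N$ zeros of $\partial_t\rho_0$. Subtracting a
suitable multiple of $\partial_t\rho_0$ produces one more zero, so $h$ is a
multiple of $\partial_t\rho_0$.

Let $\mathcal V$ be a complement of the line spanned by $\partial_t\rho_0$ in
$\mathcal T$. It has dimension $2n-2$, and no nonzero $h\in\mathcal V$
satisfies \eqref{eq:kernel}. Since $\mathcal V$ has finite dimension, there
is an $R$ for which the linear map
\[
h\mapsto\Bigl(r\int_0^T\rho_0^{\,r-1}h\,\der t\Bigr)_{1\leq r\leq R}
\]
is injective on $\mathcal V$. This map is the derivative of
$(\mu_1,\ldots,\mu_R)$ at $\rho_0$. The derivative is continuous, so the
moment map satisfies the stated inequality on a sufficiently small ball
$\mathcal D$ around $\rho_0$ in $\rho_0+\mathcal V$. Shrinking the ball if
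necessary ensures that $0\leq\rho\leq1$ on $\mathcal D$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{mitra2001}
P.~P. Mitra and J.~B. Stark, ``Nonlinear limits to the information capacity
of optical fibre communications,'' \emph{Nature}, vol.~411, 2001.

\bibitem{essiambre2010}
R.-J. Essiambre, G.~Kramer, P.~J. Winzer, G.~J. Foschini, and B.~Goebel,
``Capacity limits of optical fiber networks,'' \emph{J. Lightw. Technol.},
vol.~28, 2010.

\bibitem{secondini2017}
M.~Secondini and E.~Forestieri, ``Scope and limitations of the nonlinear
Shannon limit,'' \emph{J. Lightw. Technol.}, vol.~35, 2017.

\bibitem{yousefi2015}
M.~I. Yousefi, G.~Kramer, and F.~R. Kschischang, ``Upper bound on the
capacity of the nonlinear Schr\"odinger channel,'' arXiv:1502.06455, 2015.

\bibitem{kramer2015}
G.~Kramer, M.~I. Yousefi, and F.~R. Kschischang, ``Upper bound on the
capacity of a cascade of nonlinear and noisy channels,'' in \emph{Proc. IEEE
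Inf. Theory Workshop}, 2015, arXiv:1503.07652.

\bibitem{turitsyn2003}
K.~S. Turitsyn, S.~A. Derevyanko, I.~V. Yurkevich, and S.~K. Turitsyn,
``Information capacity of optical fiber channels with zero average
dispersion,'' \emph{Phys. Rev. Lett.}, vol.~91, 203901, 2003.

\bibitem{yousefi2011}
M.~I. Yousefi and F.~R. Kschischang, ``On the per-sample capacity of
nondispersive optical fibers,'' \emph{IEEE Trans. Inf. Theory}, vol.~57,
2011.

\bibitem{kramer2018}
G.~Kramer, ``Autocorrelation function for dispersion-free fiber channels with
distributed amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{yousefi2016}
M.~I. Yousefi, ``The asymptotic capacity of the optical fiber,''
arXiv:1610.06458, 2016.

\bibitem{keykhosravi2015}
K.~Keykhosravi, E.~Agrell, and G.~Durisi, ``Rates achievable on a
fiber-optical split-step Fourier channel,'' arXiv:1512.01843, 2015.

\bibitem{sefidgaran2022}
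M.~Sefidgaran and M.~Yousefi, ``Lower bound on the capacity of the
continuous-space SSFM model of optical fiber,'' \emph{IEEE Trans. Inf.
Theory}, vol.~68, 2022, arXiv:2011.11341.

\bibitem{hasegawa1993}
A.~Hasegawa and T.~Nyu, ``Eigenvalue communication,'' \emph{J. Lightw.
Technol.}, vol.~11, 1993.

\bibitem{yousefi2014nft}
M.~I. Yousefi and F.~R. Kschischang, ``Information transmission using the
nonlinear Fourier transform, Parts I--III,'' \emph{IEEE Trans. Inf. Theory},
vol.~60, 2014.

\bibitem{kamalian2016}
M.~Kamalian, J.~E. Prilepsky, S.~T. Le, and S.~K. Turitsyn, ``Periodic
nonlinear Fourier transform for fiber-optic communications, Parts I and II,''
\emph{Opt. Express}, vol.~24, 2016.

\bibitem{derevyanko2016}
S.~A. Derevyanko, J.~E. Prilepsky, and S.~K. Turitsyn, ``Capacity estimates
for optical transmission based on the nonlinear Fourier transform,''
\emph{Nature Commun.}, vol.~7, 12710, 2016.

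\bibitem{zhang2017}
Q.~Zhang and T.~H. Chan, ``Noise models in the nonlinear spectral domain for
optical fibre communications,'' arXiv:1702.06226, 2017.

\bibitem{gross1989}
L.~Gross, C.~King, and A.~Sengupta, ``Two dimensional Yang--Mills theory via
stochastic differential equations,'' \emph{Ann. Phys.}, vol.~194, 1989.

\bibitem{kato1983}
T.~Kato, ``On the Cauchy problem for the (generalized) Korteweg--de Vries
equation,'' in \emph{Studies in Applied Mathematics}, Adv. Math. Suppl.
Stud., vol.~8. Academic Press, 1983.

\bibitem{mecozzi2016}
A.~Mecozzi, C.~Antonelli, and M.~Shtaif, ``Kramers--Kronig coherent
receiver,'' \emph{Optica}, vol.~3, 2016.

\bibitem{whitenoise2026}
``Cubic NLS on the circle with white-noise initial data: a strong solution,''
preprint, arXiv:2612.12903, 2026.

\bibitem{cheung2019}
K.~Cheung and R.~Mosincat, ``Stochastic nonlinear Schr\"odinger equations on
tori,'' \emph{Stoch. Partial Differ. Equ. Anal. Comput.}, vol.~7, 2019.

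\bibitem{zakharov1972}
V.~E. Zakharov and A.~B. Shabat, ``Exact theory of two-dimensional
self-focusing and one-dimensional self-modulation of waves in nonlinear
media,'' \emph{Sov. Phys. JETP}, vol.~34, 1972.

\end{thebibliography}

\end{document}
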